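# The Adaptivity Gap of Resilient Sequential Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resilient sequential maximization, a designer selects $\alpha$ elements per step, an attacker removes $\beta$ of them, and the designer observes the removals before selecting again. We ask what these observations are worth. For monotone submodular objectives, a schedule fixed in advance loses, in the worst case, a factor
$$\Theta\!\left(\frac{\alpha}{\alpha-\beta+\log\alpha}\right)$$
against the optimal adaptive strategy. The upper bound holds for every horizon, ground set, and curvature. In terms of $\beta$ alone the loss is $\Theta(\beta/\log\beta)$, whereas known covering techniques give $\beta+1$. The logarithmic saving cannot be attained with polynomially many evaluations of the objective. We also price late and short failure reports. With one survivor per step, a single bit per step reduces the loss from $\Theta(\alpha/\log\alpha)$ to $(1+o(1))\log_2\alpha$.

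## I. Introduction

Systems that select their components under attack do not always learn which components survived:

- *Jammed surveillance:* drones are dispatched daily, but their recordings are read only after the mission. How much coverage does this cost?
- *Slow fault detection:* a compromised sensor is identified several steps after its activation. How much does the delay cost?
- *Limited feedback:* a base station can return only a few bits about lost transmissions. How many are needed?

Tzoumas, Jadbabaie, and Pappas [1], [2] model sequential selection under attack by the game
$$f^\star=\max_{A_1}\min_{B_1}\cdots\max_{A_T}\min_{B_T} f\Big(\bigcup_t (A_t\setminus B_t)\Big),\tag{1}$$
where $A_t\subseteq V_t$, $|A_t|=\alpha_t$, $B_t\subseteq A_t$, and $|B_t|\le\beta_t$. Their designer sees every removal immediately. A designer who sees none can guarantee only
$$f^\circ=\max_{A_1,\dots,A_T}\ \min_{B_1,\dots,B_T} f\Big(\bigcup_t (A_t\setminus B_t)\Big).\tag{2}$$
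To our knowledge, the worst-case ratio $f^\star/f^\circ$ has not been studied.

For submodular $f$ of curvature $\kappa$, the adaptive algorithm of [1], [2] guarantees $(1-\kappa)^4f^\star$. This bound does not measure the benefit of observation, because selecting the best singletons already guarantees $(1-\kappa)f^\star$ (compare [3, Remark 2]). The works [4], [5] concern $T=1$, where $f^\star=f^\circ$. The curvature-free bounds of [6] depend on the total budgets, and so deteriorate with $T$. For independent random outcomes, submodular adaptivity gaps are at most 2 [7], but our outcomes are adversarial.

The closest result we know is implicit in Koufogiannakis and Young [8]. The attacker faces an online covering problem with submodular cost: every $\beta_t+1$ selected elements must include a survivor. Running their algorithm against an optimal designer gives $f^\star\le(1+\max_t\beta_t)f^\circ$. We show that this has the wrong order of growth.

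**Contributions.**

- (*No observations*) We determine the worst case of $f^\star/f^\circ$ up to an absolute constant, for all budgets and curvatures.
- (*Late or short observations*) We bound the loss from delayed and rate-limited reports, exactly over a range of parameters.
- (*Computation*) We show that attaining the optimal gap requires exponentially many evaluations of $f$.

**Notation.** We write $f(S\mid Z)=f(S\cup Z)-f(Z)$, $f(v)=f(\{v\})$, $[n]=\{1,\dots,n\}$, and $k_t=\alpha_t-\beta_t$.

## II. Resilient Maximization without Observations

**Definition 1 (Instance).** An instance consists of disjoint finite sets $V_1,\dots,V_T$, integers $0\le\beta_t<\alpha_t\le|V_t|$, and a non-decreasing submodular function $f$ on the subsets of $V=\bigcup_tV_t$, with $f(\emptyset)=0$.

Steps with $\beta_t=\alpha_t$ contribute nothing and are omitted. By monotonicity, we may assume that the attacker removes exactly $\beta_t$ elements.

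**Definition 2 (Schedule and outcome).** A *schedule* is a sequence $A_t\subseteq V_t$ with $|A_t|=\alpha_t$. An *outcome* of it is a set $R\subseteq\bigcup_tA_t$ with $|R\cap A_t|=k_t$ for all $t$. A *worst outcome* minimizes $f$.

**Problem 1 (Adaptivity gap).** Given the budgets, how large can $f^\star/f^\circ$ be?

Some assumption beyond monotonicity is needed. Take $T=2$, $\alpha_t=2$, and $\beta_t=1$. Let $V_1$ have one red and one blue element, and let $V_2$ have two of each. If $f$ indicates that both colors survive, then $f^\star=1$ and $f^\circ=0$.

## III. Algorithm for Problem 1

### A. Intuition behind Algorithm 1

Suppose that every schedule has a cheap outcome. We accumulate such outcomes in a set $Z$ until, at every step, all but $\beta_t$ elements add little to $Z$. An attacker who always removes the exceptions then holds even an adaptive designer to about $f(Z)$. The number of outcomes used therefore bounds the gap.

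*a) Small pools suffice.* At a constant loss, each $V_t$ can be replaced by a pool of at most $4\alpha_t$ elements.

*b) One outcome disposes of many elements.* An outcome makes its own $k_t$ elements redundant. For a suitable random schedule, a cheap outcome must also make about $\log\alpha_t$ elements of a typical pool nearly redundant. Otherwise, too many of the selections would avoid all the elements that are cheap for the attacker.

Thus about $\alpha_t/(k_t+\log\alpha_t)$ outcomes exhaust the pools.

### B. Description of steps in Algorithm 1

To *test* a schedule means to compute a worst outcome $R$ under $f$, record $f(R)$, and set $Z\leftarrow Z\cup R$. The *top* elements of a set are those with the largest $f(v\mid Z)$.

**Algorithm 1.** Split the steps into $\mathcal T_1=\{t:k_t\ge\ln\alpha_t\}$ and its complement $\mathcal T_2$. Treat each nonempty class as a separate instance, as follows.

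1. Construct the pools $P_t$ of Lemma 2, and set $Z\leftarrow\emptyset$.
2. For $\mathcal T_2$ only, let $h=\lceil\log_2\max_t\alpha_t\rceil$ and $a=2^h$. In phase $r=1,\dots,h+2$, let $s=4a/2^r$ and $j=\lfloor h/(4r)\rfloor$. Call step $t$ *large* if $|P_t|>\alpha_t+s$.
   - Repeat $2\lceil s/(j+1)\rceil$ times. For each large $t$, let $D_t$ be the top $\alpha_t+s$ elements of $P_t$. Choose the sets $A_t\subseteq D_t$ by Lemma 3, applied to $g=f(\cdot\mid Z)$ and uniformly random $\alpha_t$-subsets. Choose the other $A_t$ arbitrarily, and test the schedule.
   - Then trim each large pool to its top $\alpha_t+s$ elements.
3. While $|P_t\setminus Z|>\beta_t$ for some $t$, choose every $A_t\subseteq P_t$ to have as many elements outside $Z$ as possible, and test the schedule.

Return the tested schedule with the largest recorded value, completed arbitrarily on the other class.

Algorithm 1 is finite but does not run in polynomial time. Theorem 3 shows that this is unavoidable.

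## IV. Performance Guarantees

### A. The value of observing the attacks

**Theorem 1 (Adaptivity gap).** Let
$$\Gamma=\max_t\frac{\alpha_t}{\alpha_t-\beta_t+\ln\alpha_t}.$$

1. *(Upper bound)* For an absolute constant $C$, Algorithm 1 makes $O(\Gamma)$ tests and returns a schedule whose outcomes all have value at least $f^\star/(C\Gamma)$. In particular, $f^\star\le C\,\Gamma f^\circ$.
2. *(Lower bound)* For all $\alpha>\beta\ge0$, there is an instance with $\alpha_t=\alpha$, $\beta_t=\beta$, and a coverage function $f$, such that $f^\star\ge\alpha$ and $f^\circ\le16\alpha/\Gamma$. The latter bound also holds in expectation for randomized schedules, even if the attacker cannot see future selections.

**Corollary 1 (Dependence on the number of attacks).** Over instances with all $\beta_t\le\beta$, where $\beta\ge2$, the worst-case gap is $\Theta(\beta/\log\beta)$.

Recall that the curvature of $f$ is $1-\min_v f(v\mid V\setminus\{v\})/f(v)$, with $v$ ranging over elements of positive value.

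**Corollary 2 (Dependence on curvature).** Over instances with $\alpha_t=\alpha$, $\beta_t=\beta$, and curvature at most $\kappa<1$, the worst-case gap is $\Theta(\min\{1/(1-\kappa),\Gamma\})$.

**When observation matters.** If a fixed fraction of each selection survives, observation is worth only a constant factor. The same holds at any fixed curvature below 1. It is worth most when few elements survive and the elements can fully replace one another.

### B. Late and short reports

Suppose that a monitor sees the whole history and sends $b\ge1$ bits after each step. The message sent after step $t$ can be used from step $t+d+1$ on. Let $f^{d,b}$ be the largest value that deterministic strategies for the monitor and the designer can guarantee.

**Theorem 2 (Price of delay and rate).** Let $\alpha_t=\alpha$, $\beta_t=\beta\ge1$, $k=\alpha-\beta$, and $n=\lceil b^{-1}\log_2\binom{\alpha}{\beta}\rceil$.

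1. Every instance satisfies $f^\star\le(d+n)f^{d,b}$.
2. If an integer $m\ge1$ satisfies $2^{b(m-1)}k\binom{d+m}{2}\le\beta$, then some instance has $f^\star=(d+m)f^{d,b}>0$.

**Delay.** With complete reports ($n=1$), a delay of $d$ steps costs exactly a factor $d+1$ whenever $k\binom{d+1}{2}\le\beta$.

**Rate.** For $k=1$, fixed $d$ and $b$, and $\alpha\to\infty$, the worst-case loss is $(1+o(1))\,b^{-1}\log_2\alpha$. For $k=1$ and $d=0$, reports one bit too short to name the survivor cost exactly a factor 2.

### C. Running time

**Theorem 3 (The logarithmic saving is not efficient).** Let $\alpha_t=\alpha$, $\beta_t=\alpha-1$, and $|V_t|=\alpha+1$. Consider a randomized algorithm that evaluates $f$ at most $Q$ times and outputs a schedule. There is an instance with $f^\circ=f^\star=T$ on which the expected value of its worst outcome is at most
$$\Big(\frac{3}{\alpha+1}+Q\,e^{-T/(3\alpha+3)}\Big)T.$$

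Hence, as $T\to\infty$, polynomially many evaluations guarantee only an $O(1/\alpha)$ fraction of $f^\star$. Yet a schedule attaining an $\Omega(\log\alpha/\alpha)$ fraction always exists.

## V. A Worst-Case Scenario

**Setup.** There are $2\alpha$ sites and $T=\lceil\alpha/k\rceil$ days, where $k=\alpha-\beta$. Each day, $\alpha$ drones go to distinct sites and $\beta$ of them are jammed. Formally, $V_t=\{t\}\times[2\alpha]$, and $f$ counts the distinct sites.

**Results.** An adaptive designer sends drones only to uncovered sites for as long as this is possible, and covers at least $\alpha$ sites. Against a fixed schedule, the attacker concedes a random set of about $k+\log\alpha$ sites and, almost every day, jams all drones elsewhere. Appendix C gives the calculation, which uses the sampling argument for hypergraph transversals found in Alon [9].

## VI. Concluding Remarks & Future Work

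We determined, up to a constant, what observing the attacks is worth in the game of [1]. We did not determine the leading constant. The exact loss also remains open for delays and rates at which the two parts of Theorem 2 do not meet.

## Appendix A. Notation

Ties are broken by fixed orders on steps and elements. We repeatedly use subadditivity of $f$ and the inequality $f(S)\le f(Z)+\sum_{v\in S}f(v\mid Z)$.

Given pools $P_t\subseteq V_t$, a *certificate* is a set $Z$ together with numbers $\tau_t\ge0$ such that, for each $t$, at most $\beta_t$ elements $v\in P_t$ have $f(v\mid Z)>\tau_t$. Its *cost* is $f(Z)+\sum_tk_t\tau_t$.

While Algorithm 1 processes a class, $\varphi$ denotes the largest value it records for that class. Each test increases $f(Z)$ by at most $\varphi$.

## Appendix B. Preliminary Lemmas

**Lemma 1.** For any partition of the steps into classes, $f^\star$ is at most the sum of the values of the games restricted to the classes.

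*Proof.* The attacker follows an optimal strategy in each restricted game separately. This bounds the value of each class's survivors, whatever the designer selects. Subadditivity concludes the proof. ∎

The next lemma spreads value evenly over many candidates by random sampling, an idea also used for deletion-robust summaries [10].

**Lemma 2 (Small pools).** There are pools $P_t\subseteq V_t$ with $\alpha_t\le|P_t|\le4\alpha_t$ for which every certificate costs at least $f^\star/11$.

*Proof.* We construct random sets $\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_T$. At step $t$, let
$$W=\{v\in V_t:\mathbb E f(v\mid X_{t-1})>0\}.$$
If $|W|<2\alpha_t$, let $P_t=W$, padded to size $\alpha_t$ if necessary. Set $\gamma_t=0$, $Y_t=\emptyset$, and $X_t=X_{t-1}$.

Otherwise, define a *pass at level* $\gamma>0$. Start from $X=X_{t-1}$ and scan $W$. On reaching $v$, compute $e_v=\mathbb E f(v\mid X)$. If $e_v\ge\gamma$, *accept* $v$ and add it to $X$, using a fresh coin, with probability
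$$\frac{k_t\gamma}{2\alpha_te_v}\le\frac{k_t}{2\alpha_t}\le\frac12.$$
Stop after $2\alpha_t$ acceptances, in which case the pass is *full*. Acceptance is deterministic, and each acceptance raises $\mathbb Ef(X)$ by exactly $k_t\gamma/(2\alpha_t)$.

For large $\gamma$, nothing is accepted. For small $\gamma$, the pass is full: all its coins fail with probability at least $2^{-2\alpha_t}$, so $e_v\ge2^{-2\alpha_t}\mathbb Ef(v\mid X_{t-1})$. Hence, for some $\gamma_t$, the pass at level $\gamma_t$ is full and the pass at level $2\gamma_t$ is not.

Run both passes from $X_{t-1}$ with independent coins, and let $Y_t$ and $Y'_t$ be the respective sets added. Let $P_t$ consist of the elements accepted by either pass, and set $X_t=X_{t-1}\cup Y_t\cup Y'_t$.

Write $M=\sum_tk_t\gamma_t$ and $Y=\bigcup_tY_t$. The following hold.

- (a) $\mathbb Ef(X_T)\le3M$, since the two passes gain at most $k_t\gamma_t$ and $2k_t\gamma_t$.
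- (b) $\mathbb Ef(v\mid X_T)\le2\gamma_t$ for $v\in V_t\setminus P_t$. Indeed, either $v\notin W$ or the second pass rejected $v$.
- (c) $\mathbb E|Y_t|\le k_t$.
- (d) If $|B\cap V_t|\le\beta_t$ for all $t$, then $\mathbb Ef(Y\setminus B)\ge M/2$.

For (d), telescope $f(Y\setminus B)$ in scanning order. When $v$ is scanned, the earlier elements of $Y\setminus B$ lie in the current $X$. By submodularity, each $v\notin B$ accepted by the full pass therefore contributes at least $k_t\gamma_t/(2\alpha_t)$ in expectation. If $\gamma_t>0$, there are at least $2\alpha_t-\beta_t\ge\alpha_t$ such elements.

Now take a certificate of cost $c$, and let $B=\bigcup_t\{v\in P_t:f(v\mid Z)>\tau_t\}$. By (c) and (d),
$$M/2\le\mathbb Ef(Y\setminus B)\le f(Z)+\sum_t\tau_t\,\mathbb E|Y_t|\le c.$$

Let the designer play optimally in (1). Let the attacker remove $A_t\cap B$, together with enough other elements to leave $k_t$. The resulting deterministic set $R$ has $f(R)\ge f^\star$. With $P=\bigcup_tP_t$, the certificate gives $f(R\cap P)\le c$. By (a) and (b),
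$$f(R\setminus P)\le\mathbb Ef(X_T)+\sum_{v\in R\setminus P}\mathbb Ef(v\mid X_T)\le5M\le10c.$$
Thus $f^\star\le11c$. ∎

The next lemma is the source of the logarithm. Its proof encodes each attack by a short word, in the manner of the fingerprint method of Kleitman and Winston [11].

**Lemma 3 (Cheap outcomes make many elements redundant).** Let $g$ be non-decreasing and submodular, with $g(\emptyset)=0$. Let $D_1,\dots,D_N$ be disjoint sets with more than $j\ge0$ elements each. Let $A_t\subseteq D_t$ be independent random nonempty sets of size at most $a$, such that
$$\Pr[A_t\cap J=\emptyset]\ge p>0\quad\text{for every }J\subseteq D_t\text{ with }|J|=j.$$
Let $\sigma_t(S)$ be the $(j+1)$-th smallest of the numbers $g(v\mid S)$, $v\in D_t$. Then, for some realization of the $A_t$, every set $R$ that meets all the $A_t$ satisfies
$$\sum_t\sigma_t(R)\le\Lambda\,g(R),\qquad\Lambda=\frac4p\ln\frac{8a}{p}.$$

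*Proof.* **Encoding.** Given a realization and such a set $R$, start with $K_0=\emptyset$. For $i=1,\dots,N$, let $t_i$ be the unused index maximizing $\sigma_t(K_{i-1})$, and let $x_i$ be this maximum. Let $J_i$ be the $j$ elements of $D_{t_i}$ with the smallest $g(v\mid K_{i-1})$.

- If $A_{t_i}$ meets $J_i$, write a blank and set $K_i=K_{i-1}$.
- Otherwise, write some $v_i\in A_{t_i}\cap R$ and set $K_i=K_{i-1}\cup\{v_i\}$.

In the second case $v_i\notin J_i$, so $g(v_i\mid K_{i-1})\ge x_i$. Submodularity and $K_i\subseteq R$ give
$$x_1\ge\dots\ge x_N,\qquad\sigma_{t_i}(R)\le x_i,\qquad g(R)\ge\sum_{i\text{ nonblank}}x_i.\tag{3}$$

**Counting.** The first $i-1$ symbols of a word determine $t_i$ and $J_i$, without reference to $R$ or to the realization. Call a word *consistent* with a realization if, at each position $i$, one of the following holds:

- the symbol is blank and $A_{t_i}$ meets $J_i$;
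- the symbol lies in $A_{t_i}$ and $A_{t_i}$ misses $J_i$.

Give a word with $\ell$ nonblank symbols the weight $(2a)^{-\ell}$. Let $\Phi_i$ be the total weight of the consistent words of length $i$, with $\Phi_0=1$.

Both $t_1$ and $J_1$ are deterministic. Fix $A_{t_1}$ to be a realization that misses $J_1$, and leave the other sets random. Then every nonempty consistent word begins with a nonblank symbol.

Fix a word of length $i-1$. Its consistency depends only on $A_{t_1},\dots,A_{t_{i-1}}$. The set $A_{t_i}$ is independent of these, and misses $J_i$ with some probability $q\ge p$. Given that the word is consistent, the expected weight of its consistent extensions is therefore at most its own weight times
$$(1-q)+q\,\frac{a}{2a}\le1-\frac p2.$$
Hence $\mathbb E\Phi_i\le(1-p/2)^i$, and
$$\mathbb E\sum_{i=1}^N\frac{\Phi_i}{(1-p/4)^i}\le\frac4p.$$
So some realization has $\Phi_i\le(4/p)e^{-pi/4}$ for all $i$. Fix it.

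**Conclusion.** The word encoding $R$ is consistent, and so are its prefixes. If the prefix of length $i$ has $\ell_i\ge1$ nonblank symbols, then $(2a)^{-\ell_i}\le\Phi_i$. Therefore
$$\frac{pi}{4}\le\ell_i\ln(2a)+\ln\frac4p\le\ell_i\ln\frac{8a}p,$$
that is, $\ell_i\ge i/\Lambda$. Put $x_{N+1}=0$. Summation by parts in (3) gives
$$g(R)\ge\sum_i\ell_i(x_i-x_{i+1})\ge\frac1\Lambda\sum_ix_i\ge\frac1\Lambda\sum_t\sigma_t(R).\qquad∎$$

**Lemma 4 (One phase).** Suppose that phase $r$ starts with $\alpha_t\le|P_t|\le\alpha_t+2s$ for all $t$. Let $\tau_t^r$ be the largest value of $f(v\mid Z)$, at the end of the phase, among the elements trimmed from $P_t$. Set $\tau_t^r=0$ if there are none. Then
$$\sum_t\tau_t^r\le2\Lambda\varphi,\qquad\text{where }\Lambda=4\sqrt a\,\ln(8a^{3/2}).$$

*Proof.* We first check that Lemma 3 applies with $p=a^{-1/2}$. This is immediate if $j=0$. If $j\ge1$, then $r\le h/4$, so $s\ge4\cdot2^{3h/4}\ge2j$. Also $\alpha_t+s\le3a$. A uniform $\alpha_t$-subset of $D_t$ thus misses a given $j$-set with probability
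$$\prod_{i=0}^{j-1}\frac{s-i}{\alpha_t+s-i}\ge\Big(\frac{s}{6a}\Big)^j\ge4^{-rj}\ge a^{-1/2}.$$

Let $I=2\lceil s/(j+1)\rceil$. For a large step $t$, let $\sigma_t^i$ be the $(j+1)$-th smallest value of $f(v\mid Z)$ just after the $i$-th test, over the set $D_t$ used in that test. The outcome $R$ of this test meets every $A_t$, and $g(R)\le f(R)\le\varphi$. Lemma 3 gives
$$\sum_{t\text{ large}}\sigma_t^i\le\Lambda\varphi.\tag{4}$$

Fix a large $t$. At the end of the phase, at least $\alpha_t+s+1$ elements of the untrimmed pool have marginal value at least $\tau_t^r$. Marginal values only decrease, which has two consequences:

- before each test, every element of $D_t$ has marginal value at least $\tau_t^r$;
- fewer than $s$ elements of the pool ever fall below $\tau_t^r$.

A test with $\sigma_t^i<\tau_t^r$ moves at least $j+1$ elements permanently below $\tau_t^r$. So there are fewer than $s/(j+1)\le I/2$ such tests, and $\sum_i\sigma_t^i\ge(I/2)\tau_t^r$. Sum over $t$ and use (4). ∎

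**Lemma 5 (Finishing).** If line 3 starts with $\alpha_t\le|P_t|\le\alpha_t+mk_t$ for all $t$, where $m\ge0$ is an integer, then it makes at most $m+1$ tests.

*Proof.* If $|P_t\setminus Z|\ge\alpha_t$, a test decreases $|P_t\setminus Z|$ by $k_t$. Otherwise $A_t\supseteq P_t\setminus Z$, and after the test $P_t\setminus Z\subseteq A_t\setminus R$, which has $\beta_t$ elements. After $m+1$ tests, therefore, $|P_t\setminus Z|\le\beta_t$ for all $t$. ∎

## Appendix C. Proof of Theorem 1

### A. Part 1 (upper bound)

For $i=1,2$, let $f_i^\star$ be the game value of class $\mathcal T_i$, and let $\varphi_i$ be the largest value recorded for it. Both are zero for an empty class.

*Class $\mathcal T_1$.* Here $\rho=\max_{t\in\mathcal T_1}\alpha_t/k_t\le2\Gamma$. Lemma 5, with $m=\lceil3\rho\rceil$, bounds the number of tests by $3\rho+2\le5\rho$. The final $Z$, with all $\tau_t=0$, is a certificate. By Lemma 2,
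$$f_1^\star\le55\rho\,\varphi_1\le110\,\Gamma\varphi_1.$$

*Class $\mathcal T_2$.* Here $k_t<\ln\alpha_t\le h$. Let $u$ be a step of this class with the largest $\alpha_u$. Then
$$\frac ah\le\frac{2\alpha_u}{\ln\alpha_u}\le\frac{4\alpha_u}{k_u+\ln\alpha_u}\le4\Gamma.$$

Initially $|P_t|\le4\alpha_t\le\alpha_t+4a$, so Lemma 4 applies to the first phase. Trimming ensures that it applies to each later phase. The last phase has $s=1$, so line 3 makes at most two tests. Since $j+1>h/(4r)$, the total number of tests is at most
$$2+\sum_{r=1}^{h+2}2\Big(\frac{4a}{2^r}\cdot\frac{4r}{h}+1\Big)\le\frac{64a}{h}+2h+6.$$

Let $\tau_t=\sum_r\tau_t^r$, and take the final $Z$. Every element trimmed from $P_t$ has $f(v\mid Z)\le\tau_t$. At most $\beta_t$ untrimmed elements lie outside $Z$. So we have a certificate for the original pools. By Lemma 4, its cost is at most
$$\Big(\frac{64a}{h}+2h+6+2h(h+2)\Lambda\Big)\varphi_2=O\Big(\frac ah+h^3\sqrt a\Big)\varphi_2=O(\Gamma)\,\varphi_2,$$
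where we used $a=2^h$. Lemma 2 gives $f_2^\star=O(\Gamma)\varphi_2$.

By Lemma 1, $f^\star\le f_1^\star+f_2^\star=O(\Gamma)\max\{\varphi_1,\varphi_2\}$. By monotonicity, every outcome of the returned schedule has value at least $\max\{\varphi_1,\varphi_2\}$. ∎

### B. Part 2 (lower bound)

Use the instance of Section V. While fewer than $\alpha$ sites are covered, the adaptive designer selects $\alpha$ uncovered sites and gains $k$. Since $Tk\ge\alpha$, we get $f^\star\ge\alpha$.

Let $\lambda=2k+8\ln\alpha$. If $\lambda\ge\alpha$, then $\Gamma\le8$, and every outcome has value at most $2\alpha\le16\alpha/\Gamma$.

Otherwise, the attacker forms a set $F$ by including each site independently with probability $\lambda/\alpha$. At each step it leaves $k$ selected elements with sites in $F$ if it can, and any $k$ selected elements if it cannot.

For any schedule chosen independently of $F$, the number of sites of $A_t$ in $F$ is binomial with mean $\lambda\ge2k$. By the Chernoff bound, it is below $k$ with probability at most $e^{-\lambda/8}\le1/\alpha$. Since $Tk\le2\alpha$,
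$$\mathbb Ef(R)\le\mathbb E|F|+\frac{Tk}{\alpha}\le2\lambda+2\le16(k+\ln\alpha)=\frac{16\alpha}\Gamma.\qquad∎$$

### C. Corollaries 1 and 2

For Corollary 1, note that
$$\frac{\alpha_t}{k_t+\ln\alpha_t}\le1+\frac{\beta_t}{1+\ln(1+\beta_t)},$$
and that the right side increases with $\beta_t$. For the lower bound, take $\alpha=\beta+1$.

For Corollary 2, let $w$ be the sum, over all steps, of the singleton values ranked $\beta+1,\dots,\alpha$ in $V_t$. An attacker who removes the best selected singletons shows that $f^\star\le w$. Selecting the $\alpha$ best singletons gives $f^\circ\ge(1-\kappa)w$, because $f(S)\ge(1-\kappa)\sum_{v\in S}f(v)$. With Theorem 1, this proves the upper bound.

For the lower bound, replace $f$ in Section V by $(1-\kappa)|S|+\kappa f(S)$, which has curvature at most $\kappa$. The adaptive value is still at least $\alpha$. The value of (2) is at most $2(1-\kappa)\alpha+16\alpha/\Gamma$. ∎

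## Appendix D. Proofs of Theorems 2 and 3

*Proof of Theorem 2, part 1.* Partition the steps by their residues modulo $d+n$. By Lemma 1, some class has game value at least $f^\star/(d+n)$. The designer plays optimally on this class and arbitrarily elsewhere.

The survivors of a step $t$ in the class form one of $\binom\alpha\beta\le2^{bn}$ subsets of $A_t$. The monitor encodes this subset in its messages after steps $t,\dots,t+n-1$. All of these can be used at step $t+d+n$, which is the next step of the class. ∎

*Proof of Theorem 2, part 2.* Let $T=d+m$ and $V_t=\{t\}\times[\alpha+(t-1)k]$, and let $f$ count distinct sites. An adaptive designer can always select $\alpha$ uncovered sites, so $f^\star=Tk$.

Only the first $m-1$ messages arrive in time to be used. A given strategy can therefore produce at most $2^{b(m-1)}$ schedules. Each schedule omits at most $(t-1)k$ sites of $[\alpha]$ at step $t$, hence at most $k\binom T2$ in total. By hypothesis, at most $\beta$ sites of $[\alpha]$ are omitted at any step of any of these schedules. So some $k$ sites are always selected, and the attacker leaves exactly those. The first step always yields $k$, so $f^{d,b}=k$. ∎

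*Proof of Theorem 3.* We use the hidden-set technique of [12]. Let $H$ contain one uniformly random element from each $V_t$, chosen independently. Let $u=2T/(\alpha+1)$, and define
$$f_H(S)=\min\big\{T,\ |S\setminus H|+\min\{|S\cap H|,u\}\big\},\qquad f_0(S)=\min\{T,|S|\}.$$
Both functions are non-decreasing and submodular. The schedule $A_t=V_t\setminus H$ shows that $f^\circ=f^\star=T$ for $f_H$.

For a fixed $S$ with $|S|\le T$, the count $|S\cap H|$ is a sum of independent indicators with mean at most $u/2$. The Chernoff bound gives
$$\Pr[f_H(S)\ne f_0(S)]\le e^{-u/6}.$$
The same bound holds for $|S|>T$, by applying it to a fixed $T$-subset of $S$.

Fix the algorithm's coins and run it on $f_0$. Except with probability $Qe^{-u/6}$, its run on $f_H$ is identical. The schedule output on $f_0$ is independent of $H$, so it omits the element of $H$ at $T/(\alpha+1)$ steps in expectation. Leaving the element of $H$ whenever it is selected gives an outcome of expected $f_H$-value at most
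$$u+\frac{T}{\alpha+1}=\frac{3T}{\alpha+1}.$$
The exceptional event adds at most $TQe^{-u/6}$. Averaging over the coins and then fixing a suitable $H$ completes the proof. ∎
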